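# A complexity dichotomy for separable Bregman divergence minimization with algebraic or logarithmic inaccuracy curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Young programming is the symmetric primal-dual form of separable Bregman divergence minimization under linear constraints. It is specified by a strictly decreasing function $\varphi$, and Mályusz and Varga proposed to study how its complexity depends on this function. We answer this for the exact problem of comparing two coordinates of the optimal solution, for every fixed $\varphi$ such that $\varphi$ or $e^\varphi$ is semialgebraic over $\mathbb Q$. In the second case the exponentials of the dual data are taken to be rational. If $\varphi$ is piecewise affine, the problem is in P. Otherwise it is many-one equivalent to PosSLP, the sign problem for arithmetic circuits. Hardness holds already for network matrices, and needs only an interval on which $\varphi$ is $C^3$ and not affine. The upper bound comes from an algorithm whose number of arithmetic operations and function evaluations is polynomial in the input size and linear in $\log\log(1/\varepsilon)$. It needs no nondegeneracy assumption.

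## 1 Introduction

This paper determines, for two large classes of inaccuracy functions, how hard it is to solve the Young programming problem exactly. The problem is due to Mályusz [16] and Kas et al. [14]. It asks for a primal feasible $\mathbf x$ and a dual feasible $\mathbf z$ whose coordinate pairs lie on the graph of a decreasing function $\varphi$. Equivalently, it minimizes a separable Bregman divergence [5] under linear constraints. Boratas et al. [3] studied its self-concordance. Mályusz and Varga [17] studied row action methods for it, and raised the question of its complexity for different inaccuracy functions.

Approximate solutions of separable convex programs can be found by the methods of Hochbaum and Shanthikumar [13] and Chubanov [7]. For quadratic objectives there are exact algorithms in the style of Tardos [24]; see Végh [25] and Cui et al. [8]. For other objectives, two different coordinates of the optimal solution may agree in exponentially many bits. A method that pays for each bit then cannot tell in polynomial time which is larger. A related exact question, for convex polynomial programs, is listed as open by Slot et al. [22].

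The benchmark for such questions is PosSLP, introduced by Allender et al. [1]. Its input is a circuit with gates $+,-,\times$ and the constant $1$, and it asks whether the output is positive. PosSLP lies in the counting hierarchy, is at least as hard as the sum of square roots problem, and is not known to be in NP. It reduces to semidefinite feasibility [23]. Reductions to PosSLP are known for branching processes [9] and for a special family of convex minimization problems [18, Appendix Q.11].

Our main result is Theorem 6.1. Fix $\varphi$ such that $\varphi$ or $e^\varphi$ is semialgebraic over $\mathbb Q$, with the data encoded as in Definition 2.2. Then deciding $x_1^*>x_2^*$ is in P if $\varphi$ is piecewise affine, and is many-one equivalent to PosSLP in every other case. So all these remaining inaccuracy functions have the same exact complexity, however smooth or singular they are. Theorem 6.2 extends the equivalence to separable convex programs with semialgebraic subdifferentials, including kinks, linear pieces and inequality constraints, provided Lagrange multipliers exist.

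For the lower bound we multiply very small numbers by means of the second order Taylor term of the curve. Miltzow and Schmiermann [19] use this device to classify continuous constraint satisfaction problems, where each gate can be imposed as a constraint. Here all gates are parts of one convex equilibrium, and each acts back on its inputs. We build a network of identical arcs in which this effect is provably negligible.

For the upper bound, Newton's method alone is not enough. The coordinates of the solution may lie at many different, doubly exponentially small distances from the singular points of the curve. We find these scales one at a time. The scheme of guessing a structure, solving the restricted problem and learning from its error follows Tardos [24] and Végh [25]. To move between scales we combine Frank–Tardos rounding [10] with the ellipsoid method. The resulting dependence on the accuracy is the one that Renegar [20] proved optimal for the zeros of a single polynomial; see Hochbaum [12] for the connection with separable optimization.

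Sections 2 and 3 contain the definitions and basic estimates. Sections 4 and 5 give the two constructions, and Section 6 combines them.

## 2 Inaccuracy functions and exact computation

Throughout, $\|\cdot\|$ is the maximum norm, $\langle A\rangle$ is the binary length of $A$, and semialgebraic means semialgebraic over $\mathbb Q$.

**Definition 2.1** (Admissible function). A continuous, strictly decreasing bijection $\varphi:I\to J$ between open intervals is *admissible* if its graph is closed in $\mathbb R^2$. With $\psi=\varphi^{-1}$, its inaccuracy function is
$$S_\varphi(u,v)=(u-\psi(v))v-\int_{\psi(v)}^u\varphi(t)\,dt .$$

Closedness means that $\varphi$ is unbounded near each finite endpoint of $I$.

**Problem 2.1.** Let $A\in\mathbb Z^{m\times n}$ have full row rank, let $\varphi_j:I_j\to J_j$ be admissible, and let $\hat x_j\in I_j$, $\hat z_j\in J_j$. Put
$$\mathcal P=\{\mathbf x:A\mathbf x=A\hat{\mathbf x}\},\qquad \mathcal D=\{\hat{\mathbf z}+A^T\mathbf y:\mathbf y\in\mathbb R^m\}.$$
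Find $\mathbf x^*\in\mathcal P$ and $\mathbf z^*\in\mathcal D$ with $z_j^*=\varphi_j(x_j^*)$ for all $j$.

These are the optimality conditions for minimizing $\sum_jS_{\varphi_j}(x_j,\hat z_j)$ over $\mathcal P$.

**Definition 2.2** (Comparison problem). A finite family $\mathcal F$ of admissible functions is *algebraic* if every $\varphi\in\mathcal F$ is semialgebraic. It is *logarithmic* if every $e^\varphi$ is semialgebraic.

The problem $\mathrm{YP}(\mathcal F)$ is to decide whether $x_1^*>x_2^*$ in an instance of Problem 2.1 with all $\varphi_j\in\mathcal F$. The vector $\hat{\mathbf x}$ is rational. In the algebraic case $\hat{\mathbf z}$ is rational, and in the logarithmic case it is given by rational numbers $e^{\hat z_j}$.

An *operation* is an addition, subtraction, multiplication, division or comparison of rationals, counted at unit cost. For inputs of length $L$, a positive number is *moderate* if it lies between $2^{-2^{p(L)}}$ and $2^{2^{p(L)}}$, where the polynomial $p$ depends only on the fixed functions. These two bounds can be computed by $p(L)$ squarings. We use three known facts.

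**(F1)** Suppose a real number is the unique solution of a first-order formula over the reals of polynomial length, with integer coefficients, bounded degrees and a bounded number of quantifier blocks. Then it is zero or its absolute value is moderate. This follows from quantifier elimination [2, Theorem 14.16] and Cauchy's bound on zeros.

**(F2)** If all zeros of a polynomial of fixed degree have modulus at most $R$, they can be approximated within $\eta\le R/4$ by $O(\log\log(R/\eta))$ operations [20].

**(F3)** The logarithm of a moderate rational can be computed within any moderate error by polynomially many operations. Indeed, $\pi/(2\,\mathrm{AGM}(1,k))=\ln(4/k)+O(k)$ as $k\to0$. The arithmetic-geometric mean and $\pi$ take polynomially many arithmetic steps and square roots [4, 6], and (F2) supplies the square roots.

The next lemma is proved in [1] for Turing reductions. The many-one form may also be known. Our proof uses the scaled Newton iteration for the sign function (see [15]).

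**Lemma 2.1.** *Every problem decidable by polynomially many operations has a polynomial time many-one reduction to PosSLP.*

*Proof.* By [1, Proposition 1.1], the problem is decided by a polynomial time machine with a PosSLP oracle. Unroll this machine on the given input. Boolean gates are polynomials on $\{0,1\}$. A queried circuit can be evaluated by a universal circuit that selects operands by multiplying them with the bits of the query.

We obtain a circuit with output $0$ or $1$ and polynomially many gates, say $s$, of the types $+,-,\times$ and
$$N\mapsto(1+\operatorname{sgn}(2N-1))/2 .$$
All its values are integers of absolute value at most $\kappa=2^{2^s}$.

If $|N'-N|\le1/4$, then $u=2N'-1$ has the sign of $2N-1$, and $\kappa^{-2}\le|u|\le\kappa^2$. The map
$$u\mapsto(u+1/u)/(2\lambda)$$
preserves signs and takes moduli in $[\lambda^{-2},\lambda^2]$ to moduli in $[\lambda^{-1},\lambda]$. Apply it with $\lambda=\kappa,\sqrt\kappa,\dots,2$, and then $2s+2$ times with $\lambda=1$. By quadratic convergence, the result is within $\eta=2^{-2^{2s+1}}$ of $\operatorname{sgn}(2N-1)$.

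Replace each sign by this computation. An arithmetic gate multiplies the error by at most $3\kappa$, so by induction all errors are at most $(3\kappa)^s\eta\le1/4$. Finally, remove divisions by carrying numerators and denominators separately. If the output is $a/b$, the answer is yes exactly when $(2a-b)b>0$. □

## 3 Duality and proximity

Let $\Delta\ge1$ be an integer bounding the absolute values of all subdeterminants of $A$. By Hadamard's inequality we may take $\log\Delta$ polynomial in $\langle A\rangle$.

An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector $\mathbf w$ of the subspace is a sum of at most $n$ elementary vectors that *conform* to it, meaning that their nonzero entries have the signs of the corresponding entries of $\mathbf w$ [21]. By Cramer's rule, each elementary vector of the null space or row space of $A$ is a multiple of an integer vector of norm at most $\Delta$.

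The following is a standard proximity argument; compare [13].

**Lemma 3.1.** *Let $\mathbf x,\mathbf x'\in\mathcal P$, $\mathbf z,\mathbf z'\in\mathcal D$ and $\delta\ge0$. Suppose that $(x_j-x_j')(z_j-z_j')<0$ whenever $|x_j-x_j'|>\delta$. Then $\|\mathbf x-\mathbf x'\|\le n\Delta\delta$. The same holds with the roles of the primal and dual vectors exchanged.*

*Proof.* Let $\mathbf w$ be a term in a conforming decomposition of $\mathbf x-\mathbf x'$. Since $\mathbf w^T(\mathbf z-\mathbf z')=0$, some $j$ in its support has $w_j(z_j-z_j')\ge0$. For this $j$ we have $|w_j|\le|x_j-x_j'|\le\delta$. Hence $\|\mathbf w\|\le\Delta\delta$, and summing gives the bound. The dual statement is proved in the same way. □

The next theorem is the duality theorem of [14, 21], with the bounds that we need. Functions are applied to vectors coordinatewise.

**Theorem 3.2.** *Let*
$$R\ge\|\hat{\mathbf x}\|+\|\hat{\mathbf z}\|+n\Delta\big(\|\hat{\mathbf x}-\psi(\hat{\mathbf z})\|+\|\hat{\mathbf z}-\varphi(\hat{\mathbf x})\|\big).$$
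*Choose $[a_j,b_j]\subset I_j$ whose interior contains every $t$ with $|t|\le R$ and $|\varphi_j(t)|\le R$. Let $\tilde\varphi_j$ equal $\varphi_j$ on $[a_j,b_j]$, and extend it continuously to $\mathbb R$ with slope $-1$. Then Problem 2.1 has a unique solution. It is also the solution for the functions $\tilde\varphi_j$, and $\|\mathbf x^*-\hat{\mathbf x}\|\le R$.*

*Proof.* The objective belonging to the $\tilde\varphi_j$ is differentiable and coercive, so the modified problem has a solution $(\mathbf x,\mathbf z)$. The points $(\psi_j(\hat z_j),\hat z_j)$ and $(\hat x_j,\varphi_j(\hat x_j))$ lie on the modified curves. Applying Lemma 3.1 to $(\mathbf x,\mathbf z)$ and $(\hat{\mathbf x},\hat{\mathbf z})$ gives
$$\|\mathbf x-\hat{\mathbf x}\|\le n\Delta\|\hat{\mathbf x}-\psi(\hat{\mathbf z})\|,\qquad\|\mathbf z-\hat{\mathbf z}\|\le n\Delta\|\hat{\mathbf z}-\varphi(\hat{\mathbf x})\|.$$
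Thus each $(x_j,z_j)$ lies in $[-R,R]^2$, where the original and modified curves coincide. Uniqueness is Lemma 3.1 with $\delta=0$. □

## 4 Networks that evaluate arithmetic circuits

In this section all coordinates have the same admissible function $\varphi$. We assume only that at some $q\in J$
$$\psi(q+t)=\psi(q)+\alpha\,(t+\gamma t^2)+O(|t|^3),\qquad\alpha\ne0,\ \gamma\ne0.\tag{1}$$
If $\varphi$ is $C^3$ and not affine on some interval, then (1) holds for all $q$ in an open interval.

**Theorem 4.1.** *Fix $\varphi$ and $q$ satisfying (1). From an arithmetic circuit one can construct in polynomial time a connected directed multigraph, with a distinguished source arc and arcs numbered $1$ and $2$, and a polynomially bounded integer $\nu$, with the following property.*

*Let $A$ be the node-arc incidence matrix with one row deleted, and let $\hat{\mathbf x}\in I^n$ be a constant vector. Let $\hat z_e=q+\tau$ on the source arc, where $0<\tau\le1/\nu$, and let $\hat z_e=q$ on all other arcs. Then $x_1^*>x_2^*$ if and only if the output of the circuit is positive. Moreover, $|z_e^*-q|\le\tau$ for every arc $e$.*

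### 4.1 Layered networks

Take nonempty finite sets $N_0,\dots,N_{T+1}$, the first and last being singletons. For $1\le k\le T$, take an integer matrix $(c^k_{ij})$ indexed by $N_{k-1}\times N_k$. Put $c^0=0$ and $c^{T+1}=0$.

The $k$th layer of nodes is $U_k=N_k\times\{\pm1\}$. For $u=(i,\sigma)\in U_{k-1}$ and $v=(j,\sigma')\in U_k$, define
$$e_{uv}=\sigma'\,|N_{k+1}|\,c^k_{ij}+\sigma\sum_lc^{k-1}_{li},\tag{2}$$
where the first term is zero for $k=T+1$.

Let $M=1+\max|e_{uv}|$. Put $M+e_{uv}$ arcs from $u$ to $v$ and $M-e_{uv}$ arcs from $v$ to $u$. Join the two nodes of $U_0$ by two opposite arcs, one of which is the source arc.

For $v=(j,\sigma')\in U_k$ with $1\le k\le T$, formula (2) gives
$$\sum_{u\in U_{k-1}}e_{uv}=2\sigma'|N_{k+1}|\sum_ic^k_{ij}=\sum_{u\in U_{k+1}}e_{vu}.$$
The corresponding sums vanish in the first and last layers. So every node has equal indegree and outdegree, and constant vectors are circulations.

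The solution has the form $z_e^*=\hat z_e+y_u-y_v$ for each arc $e=(u,v)$. Put
$$h(t)=(\psi(q+t)-\psi(q))/\alpha .$$
This function is strictly increasing, and $h(t)=t+\gamma t^2+O(|t|^3)$. Since $A\mathbf x^*=A\hat{\mathbf x}=\mathbf 0$, the numbers $h(z_e^*-q)$ form a circulation.

Let $m_k$ be the mean of $y$ on $U_k$, and let $o_k$ be its maximum minus its minimum there. Let $\mathbf w^k=(y_v-m_k)_{v\in U_k}$.

Flow conservation shows that if a node outside $U_0$ has potential at least that of all its neighbours, then they all have the same potential. The analogous statement holds for minima. Therefore
$$\text{the extreme values of }y\text{ on }U_k\cup\dots\cup U_{T+1}\text{ are attained on }U_k.\tag{3}$$

Next we show that
$$0<o_0\le\tau.\tag{4}$$
If $o_0=0$, then $y$ is constant and the circulation is nonzero only on the source arc, which is impossible. Now let $t$ be the potential difference along the source arc. We have $\sum_{e=(u,v)}h(z_e^*-q)(y_u-y_v)=0$, and the terms of all other arcs are nonnegative. So $h(\tau+t)\,t\le0$, that is, $-\tau\le t\le0$. This proves (4). Together with (3), it also gives $|z_e^*-q|\le\tau$ for all $e$.

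**Lemma 4.2.** *Define*
$$Q_k(\mathbf w)_{(j,\sigma')}=\sigma'\sum_{(i,\sigma)\in U_{k-1}}c^k_{ij}\,w_{(i,\sigma)}^2,\qquad\mu_k=\frac{\gamma\,|N_{k+1}|}{M(|U_{k-1}|+|U_{k+1}|)} .$$
*There is an integer $C$, polynomial in $M$ and $\max_k|N_k|$ and independent of $T$, such that for $\tau\le1/C$ and $1\le k\le T$,*
$$1/C\le|\mu_k|\le C,\qquad\|\mathbf w^k-\mu_kQ_k(\mathbf w^{k-1})\|\le C\|\mathbf w^{k-1}\|^3 .$$

*Proof.* The bounds on $\mu_k$ are clear. Below, $O(\cdot)$ hides factors polynomial in $M$ and $\max_k|N_k|$.

Let $v\in U_k$, $u\in U_{k-1}$ and $d=y_v-y_u$. The net flow of the circulation from $v$ to $u$ is
$$(M-e_{uv})h(d)-(M+e_{uv})h(-d)=2Md-2\gamma e_{uv}d^2+O(|d|^3).$$
For $u\in U_{k+1}$ it is $2Md+O(d^2)$. By (3), conservation at $v$ therefore reads
$$|U_{k-1}|(y_v-m_{k-1})+|U_{k+1}|(y_v-m_{k+1})=\frac\gamma M\sum_{u\in U_{k-1}}e_{uv}(y_u-y_v)^2+O(o_{k-1}^3+o_k^2).\tag{5}$$

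The right side is $O(o_{k-1}^2)$. Subtracting the equations of two nodes of $U_k$ gives $o_k=O(o_{k-1}^2)$. By (3) we have $|y_v-m_{k+1}|\le o_k$, so (5) also gives $y_v-m_{k-1}=O(o_{k-1}^2)$. Hence
$$(y_u-y_v)^2=(w_u^{k-1})^2+O(o_{k-1}^3)\qquad(u\in U_{k-1}).$$

Insert this into (5). The second term of (2) contributes a quantity independent of $v$. The first contributes a multiple of $Q_k(\mathbf w^{k-1})_v$. Thus
$$y_v=\text{const}+\mu_kQ_k(\mathbf w^{k-1})_v+O(o_{k-1}^3).$$
The vector $Q_k(\mathbf w^{k-1})$ has mean zero, and $o_{k-1}\le2\|\mathbf w^{k-1}\|$. Subtracting the mean proves the lemma. □

### 4.2 Proof of Theorem 4.1

Let the circuit be $r_0=1$ and $r_i=r_a\circ r_b$ for $1\le i\le\ell$, where $a,b<i$ and $\circ\in\{+,-,\times\}$. Replacing the output by twice the output minus one, we may assume $r_\ell\ne0$.

*Encoding the gates.* Define a homogeneous quadratic map $\Phi_i$ on $\mathbb Z^{\ell+1}$. Its $i$th coordinate is $r_ar_b$ or $(r_a\pm r_b)r_0$, according to gate $i$. Each other coordinate $l$ is $r_lr_0$. Applying $\Phi_1,\dots,\Phi_\ell$ to $(1,0,\dots,0)$ produces the values of all gates.

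Let $N=\{0,\dots,\ell\}^2\times\{\pm\}$, and put $s(\mathbf r)_{(a,b,\pm)}=r_a\pm r_b$. Since $4r_ar_b=(r_a+r_b)^2-(r_a-r_b)^2$, there is an integer matrix $(c_{lj})$, whose columns have $1$-norm at most $8$, with
$$\sum_{l\in N}c_{lj}\,s(\mathbf r)_l^2=4\,s(\Phi_i(\mathbf r))_j\qquad\text{for all }\mathbf r\text{ and }j\in N.\tag{6}$$

Let $T=k_0+\ell+1$, with $k_0$ chosen below, and take the following layers.

- For $1\le k\le k_0$, the set $N_k$ is a singleton and $c^k=(1)$.
- For $k_0<k\le T$, let $N_k=N$.
- The matrix $c^{k_0+1}$ is the single row $s(1,0,\dots,0)$.
- For $1\le i\le\ell$, the matrix $c^{k_0+1+i}$ is the one in (6).

The constant $C$ of Lemma 4.2 can be taken polynomial in $\ell$ and independent of $k_0$. Put $\nu=6C^2$ and $Z=16^{2^{\ell+1}}$. Choose $k_0=O(\ell)$ such that
$$2^{2^{k_0}}\ge16\,C^2Z^3(49Z)^{\ell+1}.\tag{7}$$
The network has polynomial size.

*Producing a small signal.* For $k\le k_0$ we have $\mathbf w^k=(t_k,-t_k)$, and $0<|t_0|\le1/\nu$ by (4). If $0<|t_{k-1}|\le1/\nu$, Lemma 4.2 gives
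$$|t_k-2\mu_kt_{k-1}^2|\le|\mu_k|\,t_{k-1}^2 .$$
Hence $0<3C|t_k|\le(3Ct_{k-1})^2$. By induction $|t_k|\le1/\nu$ for all $k\le k_0$, and
$$0<|t_{k_0}|\le2^{-2^{k_0}}.\tag{8}$$

*Evaluating the circuit.* Put $\mathbf W^{k_0}=(1,-1)$ and $\theta_{k_0}=t_{k_0}$. For $k_0<k\le T$, define
$$\mathbf W^k=Q_k(\mathbf W^{k-1}),\qquad\theta_k=\mu_k\theta_{k-1}^2 .$$
The bound on the columns gives
$$\|Q_k(\mathbf w)-Q_k(\mathbf w')\|\le16(\|\mathbf w\|+\|\mathbf w'\|)\|\mathbf w-\mathbf w'\| .$$
In particular $\|\mathbf W^k\|\le Z$. Also $0<|\theta_k|\le|t_{k_0}|$.

Let $\delta_k=\|\mathbf w^k/\theta_k-\mathbf W^k\|$, so that $\delta_{k_0}=0$. As long as $\delta_{k-1}\le1$, Lemma 4.2 gives
$$\delta_k\le48Z\,\delta_{k-1}+8C^2Z^3|t_{k_0}| .$$
By induction, (7) and (8),
$$\delta_k\le8C^2Z^3(49Z)^{k-k_0}|t_{k_0}|\le\tfrac12\qquad(k_0\le k\le T).$$

Let $v_\pm=((\ell,\ell,+),\pm1)\in U_T$. By (6), $W^T_{v_\pm}=\pm\lambda r_\ell$ for a positive integer $\lambda$. Since $\theta_T$ has the sign of $\gamma$, the difference $y_{v_+}-y_{v_-}$ has the sign of $\gamma r_\ell$.

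Take arcs from $v_+$ and from $v_-$ to one node of $U_{T+1}$. Their values of $z^*$ differ by $y_{v_+}-y_{v_-}$, and $\psi$ reverses order. Let arc $1$ be the arc from $v_-$ if $\gamma>0$, and the arc from $v_+$ otherwise. Let arc $2$ be the other one. Then $x_1^*>x_2^*$ exactly when $r_\ell>0$. □

## 5 A doubly logarithmic algorithm

In this section each $\varphi_j:\mathbb R\to\mathbb R$ is strictly decreasing and unbounded above and below. Jumps are allowed, and $\Gamma_j$ denotes the graph with its jumps filled by vertical segments. We assume that $\hat{\mathbf x}$ is rational and, after shifting the curves, that $\hat{\mathbf z}=\mathbf 0$.

A solution is a pair $\mathbf x^*\in\mathcal P$, $\mathbf z^*\in\mathcal D$ with all $(x_j^*,z_j^*)\in\Gamma_j$. It exists, and $\mathbf x^*$ is unique, because the objective is finite, coercive and strictly convex.

**Definition 5.1** (Evaluation). An *evaluation* of $\varphi_j$ at $t\in\mathbb Q$ with tolerance $\eta$ returns a rational $v$ such that $(t',v)\in\Gamma_j$ for some $t'$ with $|t'-t|\le\eta$.

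**Definition 5.2** (Regular curve). Let $\Sigma_j\subset\mathbb Q$ be finite and nonempty, and let $K\ge1$ be an integer. The function $\varphi_j$ is *$(\Sigma_j,K,\varepsilon)$-regular* if, on the set where $\operatorname{dist}(t,\Sigma_j)>\varepsilon$, it is $C^2$ and
$$\varphi_j'(t)<0,\qquad|\varphi_j''(t)|\le\frac{K\,|\varphi_j'(t)|}{\operatorname{dist}(t,\Sigma_j)} .$$

Nothing is required near $\Sigma_j$, and $x_j^*$ may lie there.

### 5.1 Localization

The first procedure needs no regularity. It uses the theorem of Frank and Tardos [10] in the following form. Given $\mathbf c\in\mathbb Q^n$, one can find, by a number of operations polynomial in $n$ and $\log\Delta$, an integer vector $\mathbf h$ with
$$\|\mathbf h\|\le H:=2^{4n^3}(n\Delta+1)^{n(n+2)}$$
such that $\mathbf h^T\mathbf w$ and $\mathbf c^T\mathbf w$ have the same sign for all integer $\mathbf w$ with $\|\mathbf w\|\le\Delta$.

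**Lemma 5.1.** *There is a procedure $\mathrm{Localize}(\mathbf x,\rho,\Lambda)$, for rational $\mathbf x\in\mathcal P$, rational $\rho>0$ and integer $\Lambda\ge1$, that does one of the following:*

- *it correctly reports that $\|\mathbf x-\mathbf x^*\|>\rho$;*
- *it returns a point of $\mathcal P$ within $\rho/\Lambda$ of $\mathbf x^*$.*

*It uses $\operatorname{poly}(\langle A\rangle,\log\Lambda)$ operations and evaluations, with tolerance $\rho\,2^{-\operatorname{poly}(\langle A\rangle,\log\Lambda)}$.*

*Proof.* We may assume $d=n-m\ge1$. Let the columns of $B\in\mathbb Q^{n\times d}$ be a basis of the null space of $A$, chosen so that $B$ contains a $d\times d$ identity block. The entries of $B$ are at most $\Delta$ in absolute value, so $\|\xi\|\le\|B\xi\|\le n\Delta\|\xi\|$. Write $\mathbf x^*=\mathbf x+\rho B\xi^*$.

*A cut with a guaranteed angle.* Given $\xi$, evaluate the functions at $\mathbf p=\mathbf x+\rho B\xi$ with tolerance $\eta$, obtaining $\mathbf v$. Let $\mathbf h$ be the Frank–Tardos vector of $-\mathbf v$. Consider a term $\mathbf w$ in a conforming decomposition of $\mathbf p-\mathbf x^*$.

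Suppose first that $\|\mathbf w\|>\Delta\eta$. Then $|p_j-x_j^*|\ge|w_j|>\eta$ on the support of $\mathbf w$. By strict monotonicity, $z_j^*-v_j$ has the sign of $w_j$ there. Hence
$$-\mathbf v^T\mathbf w=(\mathbf z^*-\mathbf v)^T\mathbf w>0 .$$
The vector $\mathbf w$ is a positive multiple of an integer vector of norm at most $\Delta$, whose product with $\mathbf h$ is then at least $1$. So $\mathbf h^T\mathbf w\ge\|\mathbf w\|/\Delta$.

If instead $\|\mathbf w\|\le\Delta\eta$, then $\mathbf h^T\mathbf w\ge\|\mathbf w\|/\Delta-2nH\Delta\eta$ holds trivially.

Sum over the terms and divide by $\rho$. With $\mathbf a=B^T\mathbf h$ and $\beta=2n^2H\Delta\eta/\rho$, we get
$$\mathbf a^T(\xi-\xi^*)\ge\|\xi-\xi^*\|/\Delta-\beta,\qquad\|\mathbf a\|_1\le G:=n^2\Delta H.\tag{9}$$

*The procedure.* Put $\theta=1/(n\Delta\Lambda)$, and choose $\eta$ so that $\beta=\theta/(4\Delta)$. Run the central cut ellipsoid method [11, Theorem 3.2.1], starting from a ball containing $[-3,3]^d$. At a centre $\xi_i$ use the cut $\mathbf a_i^T\zeta\le\mathbf a_i^T\xi_i$.

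If some $\mathbf a_i=\mathbf 0$, then $\|\xi_i-\xi^*\|\le\theta$ by (9), and we return $\mathbf x+\rho B\xi_i$. Otherwise, after polynomially many steps, the points of $[-3,3]^d$ that satisfy all cuts form a set of volume less than $(\beta/G)^d$. Consider the polyhedron
$$X=\{\zeta:\ \mathbf a_i^T(\xi_i-\zeta)\ge\|\xi_i-\zeta\|/\Delta-\beta\ \text{ for all }i\}.$$
It contains $\xi^*$ by (9).

No two points of $X\cap[-2,2]^d$ are at distance $\theta$. Indeed, by the triangle inequality, the midpoint $\bar\zeta$ of such points would satisfy
$$\mathbf a_i^T(\xi_i-\bar\zeta)\ge\theta/(2\Delta)-\beta=\beta\quad\text{for all }i .$$
Every point within $\beta/G$ of $\bar\zeta$ would then satisfy all cuts, contradicting the volume bound.

Now look for $\zeta\in X\cap[-1,1]^d$ by linear programming. If there is none, then $\|\xi^*\|>1$, so $\|\mathbf x-\mathbf x^*\|>\rho$. If there is one, then $\|\zeta-\xi^*\|<\theta$, since otherwise the segment from $\zeta$ to $\xi^*$ would contain a point of $X\cap[-2,2]^d$ at distance $\theta$ from $\zeta$. We return $\mathbf x+\rho B\zeta$, whose error is at most $\rho n\Delta\theta=\rho/\Lambda$.

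All data of the ellipsoid method and of the linear program have binary length polynomial in $\langle A\rangle$ and $\log\Lambda$. This gives the bound on the work. □

### 5.2 Secant steps

Let $F$ be a set of indices, and let $\mathbf x'\in\mathcal P$ be rational. The *restricted problem* asks for $\mathbf x^\circ\in\mathcal P$ and $\mathbf z^\circ\in\mathcal D$ with
$$x_j^\circ=x_j'\quad(j\in F),\qquad(x_j^\circ,z_j^\circ)\in\Gamma_j\quad(j\notin F).$$
It is solvable, since it minimizes the same objective over a nonempty affine subspace.

**Lemma 5.2.** *Let each $\varphi_j$ be $(\Sigma_j,K,\varepsilon)$-regular. Suppose rational $\mathbf t,\tau,r$ are given with $\|\mathbf t-\mathbf x^\circ\|\le\tau$, $r>\varepsilon$ and $r\ge4K\tau>0$. Suppose also that for $j\notin F$ the interval $[t_j-2\tau,t_j+2\tau]$ has distance at least $r$ from $\Sigma_j$. Then at most $2n$ evaluations with tolerance $\eta=K\tau^2/r$ and one linear system give $\mathbf t^+\in\mathcal P$ with*
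$$\|\mathbf t^+-\mathbf x^\circ\|\le22\,n\Delta K\tau^2/r .$$

*Proof.* Fix $j\notin F$. Evaluating at $t_j\pm\tau$ gives values $v_\pm$ with $(t'_\pm,v_\pm)\in\Gamma_j$. Since $\eta\le\tau/4$, we have $t'_+-t'_-\ge3\tau/2$. Let $\ell_j$ be the affine function with $\ell_j(v_\pm)=t_j\pm\tau$. It is strictly decreasing.

Write
$$x_j^\circ=(1-\lambda_0)t'_-+\lambda_0t'_+,\qquad z_j^\circ=(1-\lambda)v_-+\lambda v_+ .$$
Then $-1/6\le\lambda_0\le7/6$. On $[t_j-2\tau,t_j+2\tau]$, the function $\ln|\varphi_j'|$ varies by at most $\omega=4K\tau/r\le1$. By the mean value theorem,
$$|\lambda-\lambda_0|\le|\lambda_0|(e^\omega-1)\le7\omega/3 .$$
Therefore
$$|\ell_j(z_j^\circ)-x_j^\circ|\le2\tau|\lambda-\lambda_0|+2\eta\le22\eta .\tag{10}$$

Now solve the linear system
$$\mathbf t^+\in\mathcal P,\quad\mathbf z^+\in\mathcal D,\quad t_j^+=x_j'\ \ (j\in F),\quad t_j^+=\ell_j(z_j^+)\ \ (j\notin F).$$
It is solvable, being the optimality system of a feasible quadratic program that is strictly convex in the free coordinates. If $|t_j^+-x_j^\circ|>22\eta$, then $j\notin F$, and (10) gives $(t_j^+-x_j^\circ)(z_j^+-z_j^\circ)<0$. Lemma 3.1 finishes the proof. □

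### 5.3 The algorithm

The algorithm guesses that every coordinate which cannot yet be distinguished from a singular point equals that point. It solves the restricted problem to full accuracy and then measures the error of the guess.

> **Algorithm 1** Doubly logarithmic algorithm
>
> **Input:** $A$, $\hat{\mathbf x}$, the sets $\Sigma_j$, $K$, and rationals $\varepsilon>0$, $\rho_0\ge\|\hat{\mathbf x}-\mathbf x^*\|$
>
> $\Lambda:=2^{10}n^3\Delta^2K$, $\ \Lambda':=16n^2\Delta\Lambda$, $\ \mathbf x:=\hat{\mathbf x}$, $\ \rho:=\rho_0$
>
> **while** $\rho>\varepsilon$ **do**
>
> 1. Let $\sigma_j\in\Sigma_j$ be nearest to $x_j$, and let $F:=\{j:|x_j-\sigma_j|\le2\rho\}$.
> 2. If $|x_j-\sigma_j|<\Lambda\rho$ for some $j\notin F$, set $\mathbf x:=\mathrm{Localize}(\mathbf x,\rho,2\Lambda)$ and $\rho:=\rho/(2\Lambda)$, and start the next iteration.
> 3. Let $\mathbf x'$ minimize $\sum_{j\in F}(x_j'-\sigma_j)^2$ over $\mathcal P$.
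> 4. Set $\mathbf t:=\mathbf x$, $\tau:=7n^2\Delta\rho$, $r:=\Lambda\rho/2$. While $\tau>\varepsilon$, replace $\mathbf t$ by the point $\mathbf t^+$ of Lemma 5.2, and $\tau$ by $22n\Delta K\tau^2/r$.
> 5. By bisection on the integer $k$, find $k\ge0$ such that $\mathrm{Localize}(\mathbf t,2^k\varepsilon,\Lambda')$ returns a point, and either $k=0$ or the call for $k-1$ does not.
> 6. Let $\mathbf x$ be that point, and set $\rho:=2^k\varepsilon/\Lambda'$.
>
> **end while**; return $\mathbf x$

**Theorem 5.3.** *Suppose that each $\varphi_j$ is $(\Sigma_j,K,\varepsilon)$-regular. Let $s=\sum_j|\Sigma_j|$ and $\rho_0\ge\max(4\varepsilon,\|\hat{\mathbf x}-\mathbf x^*\|)$. Then Algorithm 1 returns $\mathbf x\in\mathcal P$ with $\|\mathbf x-\mathbf x^*\|\le\varepsilon$. It uses*
$$\operatorname{poly}(\langle A\rangle,s,\log K)\cdot\log_2\log_2(\rho_0/\varepsilon)$$
*operations and evaluations, and all tolerances are at least $2^{-\operatorname{poly}(\langle A\rangle,\log K)}\varepsilon^2/\rho_0$.*

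*Proof.* Lemma 5.1 maintains the invariant $\|\mathbf x-\mathbf x^*\|\le\rho$. Call a pair $(j,\sigma)$ with $\sigma\in\Sigma_j$ *far* if $|x_j^*-\sigma|\ge2\Lambda\rho$. We show that $\rho$ never increases, and that each iteration except the last makes a new pair far. There are then at most $s+1$ iterations.

If step 2 applies to $j$, then $\rho<|x_j^*-\sigma_j|<(\Lambda+1)\rho$. So $(j,\sigma_j)$ is not far before the step, and is far after it.

Otherwise put
$$\mu=\max_{j\in F}|x_j^*-\sigma_j|\le3\rho,$$
with $\mu=0$ if $F$ is empty. Since $\mathbf x^*$ is a candidate in step 3, we have $|x_j'-x_j^*|\le(\sqrt n+1)\mu\le2n\mu$ for $j\in F$. By Lemma 3.1, the solution of the restricted problem satisfies
$$\|\mathbf x^\circ-\mathbf x^*\|\le2n^2\Delta\mu .\tag{11}$$
In particular $\|\mathbf x-\mathbf x^\circ\|\le\tau_0:=7n^2\Delta\rho$.

We check inductively that Lemma 5.2 applies in step 4. Suppose $\|\mathbf t-\mathbf x^\circ\|\le\tau\le\tau_0$. Then $[t_j-2\tau,t_j+2\tau]$ lies within $4\tau_0\le\Lambda\rho/2$ of $x_j$. For $j\notin F$ it therefore has distance at least $r$ from $\Sigma_j$. Also $r>\varepsilon$ and $r\ge4K\tau_0$.

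The quantity $22n\Delta K\tau/r$ starts below $1/2$ and is squared in each secant step. So step 4 takes $O(\log\log(\tau_0/\varepsilon))$ secant steps. By (11), it ends with
$$\|\mathbf t-\mathbf x^*\|\le2n^2\Delta\mu+\varepsilon\le\tau_0 .$$

In step 5, a point is returned whenever $2^k\varepsilon\ge\tau_0$. The bisection keeps an upper index at which a point was returned, and a lower index at which none was (initially $-1$). It needs $O(\log\log(\tau_0/\varepsilon))$ calls. The radii are products of $\varepsilon$ and numbers $2^{2^i}$, which are obtained by repeated squaring.

A call that returns no point certifies that $\|\mathbf t-\mathbf x^*\|$ exceeds its radius. Hence $2^k\varepsilon\le4n^2\Delta\mu+2\varepsilon$, and the new radius satisfies
$$\rho'\le\frac\mu{4\Lambda}+\frac\varepsilon2\le\rho .$$
If $\rho'\le\varepsilon$, the algorithm stops. Otherwise $\mu\ge2\Lambda\rho'$. The pair attaining $\mu$ is then far, and it was not far before because $\mu\le3\rho$.

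The bounds on the work and the tolerances now follow from Lemmas 5.1 and 5.2. □

## 6 The dichotomy theorem

### 6.1 Algebraic and logarithmic families

**Theorem 6.1.** *Let $\mathcal F$ be a fixed algebraic or logarithmic family, with instances encoded as in Definition 2.2.*

*(i) If every function in $\mathcal F$ is piecewise affine, then $\mathrm{YP}(\mathcal F)$ is in P.*

*(ii) Otherwise $\mathrm{YP}(\mathcal F)$ is equivalent to PosSLP under polynomial time many-one reductions. It remains so when $A$ is a node-arc incidence matrix with one row deleted and all arcs have the same function.*

*Proof.* Let $L$ be the input length.

*Hardness in (ii).* Each $\varphi\in\mathcal F$ is analytic outside a finite set. If it is not piecewise affine, then (1) holds for all $q$ in an open interval. Apply Theorem 4.1 with rational $\hat{\mathbf x}$. In the algebraic case take $q\in\mathbb Q$ and $\tau=1/\nu$. In the logarithmic case take $e^q\in\mathbb Q$ and $\tau=\ln(1+1/\nu)$.

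For the reduction to PosSLP we check that Theorem 5.3 applies with moderate parameters.

*Separation.* In the algebraic case, $x_1^*-x_2^*$ is defined by an existential formula as in (F1). In the logarithmic case use the variables $u_j=e^{z_j}$. The condition $\mathbf z\in\mathcal D$ becomes
$$\prod_j(u_je^{-\hat z_j})^{w_j}=1$$
for the vectors $\mathbf w$ of an integer basis of the null space of $A$. The powers can be expressed by repeated squaring, with polynomially many new variables.

In both cases (F1) gives a moderate $g$ such that $x_1^*=x_2^*$ or $|x_1^*-x_2^*|\ge g$. It therefore suffices to approximate $\mathbf x^*$ within $\varepsilon=g/16$.

*Estimates for the curves.* In both cases $\varphi'$ is semialgebraic. Also, $\varphi(t)$ or $e^{\varphi(t)}$ is a zero of $P(t,\cdot)$ for a fixed nonzero integer polynomial $P$. Choose a finite nonempty set $\Sigma$ of real algebraic numbers that contains:

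- the finite endpoints of $I$;
- the points where $\varphi$ is not analytic or $\varphi'=0$;
- the real zeros of the leading coefficient of $P(t,\cdot)$.

The function $\varphi'$ has convergent Puiseux expansions at both ends of each component of $I\setminus\Sigma$. These give an integer $K_0$ such that, on $I\setminus\Sigma$,
$$|\varphi''(t)|\le\frac{K_0|\varphi'(t)|}{\operatorname{dist}(t,\Sigma)},\qquad|\varphi'(t)|\ge\Big(2+|t|+\frac1{\operatorname{dist}(t,\Sigma)}\Big)^{-K_0}.\tag{12}$$

*Truncation.* A rational of length $L$ has distance at least $2^{-O(L)}$ from any fixed algebraic number different from it. Semialgebraic functions grow at most polynomially at the ends of their domains. So Theorem 3.2 applies with $R=2^{\operatorname{poly}(L)}$.

Near a finite endpoint $\sigma$ of $I$ we have $|\varphi(t)|\ge c\ln(1/|t-\sigma|)$ for some constant $c>0$. We can therefore take each of $a_j,b_j$ to be either $\pm2R$ or a rational at a moderate distance from a finite endpoint, computed by (F2).

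Replace $\varphi_j$ by $\tilde\varphi_j-\hat z_j$, and $\hat{\mathbf z}$ by $\mathbf 0$. This does not change $\mathbf x^*$. Let $\Sigma_j$ consist of $a_j$, $b_j$ and rational $\varepsilon/2$-approximations of the points of $\Sigma$. By (12), the new function is $(\Sigma_j,2K_0,\varepsilon)$-regular.

*Evaluation.* Let $\eta$ be a moderate tolerance. By (12), $\tilde\varphi_j$ drops by at least a moderate amount $\eta'$ on every interval of length $\eta/2$. So an evaluation at $t$ only requires the value within $\eta'$ at some $t'$ with $|t'-t|\le\eta/2$. Among a constant number of equally spaced candidates we find such a $t'$ with $\operatorname{dist}(t',\Sigma)\ge c'\eta$, for a constant $c'>0$.

The function $\varphi$ is then needed only at $t'$, $a_j$ or $b_j$, whichever is the point of $[a_j,b_j]$ nearest to $t'$. There all zeros of $P$ in its second variable have a moderate upper bound, and (F2) approximates them. We select the right zero by testing a fixed semialgebraic condition, which takes $O(1)$ operations. In the logarithmic case we finish with (F3), which also gives $\hat z_j$. Thus an evaluation costs polynomially many operations.

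Theorem 5.3, with $\rho_0=\max(R,4\varepsilon)$ and $s=O(n)$, now decides $\mathrm{YP}(\mathcal F)$ by polynomially many operations. Lemma 2.1 completes the proof of (ii).

*Proof of (i).* Here the family is algebraic, $I=J=\mathbb R$, and the coefficients of all pieces lie in one fixed number field. The solution satisfies a nonsingular linear system of polynomial size over this field. By Cramer's rule and Liouville's inequality, $x_1^*-x_2^*$ is zero or has absolute value at least $2^{-\operatorname{poly}(L)}$.

One call $\mathrm{Localize}(\hat{\mathbf x},R,\Lambda)$, with $\log\Lambda$ polynomial in $L$, therefore decides the problem. All numbers in this call, including the evaluations, can be taken to have polynomial length. So it runs in polynomial time. □

### 6.2 Examples

**Example 6.1.** Case (ii) contains the following algebraic functions:

- $\varphi(t)=1/t$, the Itakura–Saito divergence;
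- $\varphi(t)=t^{\alpha-1}$ with rational $\alpha<1$, the $\alpha$-divergences;
- $\varphi(t)=-|t|^{p-1}\operatorname{sgn}t$ with rational $p>1$ and $p\ne2$, which gives $\ell_p$ objectives.

It also contains the logarithmic functions $-\ln t$, which gives the I-divergence, and $\ln(1+1/t^2)$, the test function of [17]. The comparison problems of all these functions reduce to one another. A polynomial time algorithm for any one of them would put the sum of square roots problem in P.

**Example 6.2.** For $\varphi(t)=1/t$, the solution is the point with $x_jz_j=1$ on the central path of a linear program. Comparing two coordinates of this point is thus PosSLP-complete, even for minimum cost circulation problems. Young programs were introduced to approximate linear programs [14]. Unless PosSLP is in P, the approximation is harder to solve exactly than the linear program itself.

### 6.3 Curves with horizontal and vertical pieces

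Horizontal and vertical pieces allow linear costs, kinks and, through slack variables, inequality constraints.

**Theorem 6.2.** *Fix finitely many closed proper convex functions on $\mathbb R$ whose subdifferentials have semialgebraic graphs. Consider the programs*
$$\min\Big\{\hat{\mathbf z}^T\mathbf x+\sum_jf_j(x_j):\mathbf x\in\mathcal P\Big\}$$
*with rational data and each $f_j$ from this list. Assume that an optimal solution with Lagrange multipliers exists, and let $\mathbf x^*$ be the optimal solution of least Euclidean norm. Then deciding $x_1^*>x_2^*$ many-one reduces to PosSLP. If some function in the list is not piecewise quadratic on its domain, the problem is also PosSLP-hard.*

*Proof.* Let $\Gamma_j$ be the graph of $-\partial f_j$. By assumption there is $\mathbf z^*\in\mathcal D$ such that the optimal solutions are exactly the $\mathbf x\in\mathcal P$ with all $(x_j,z_j^*)\in\Gamma_j$. Take such a $\mathbf z^*$ of least Euclidean norm. By (F1) there are a separation bound $g$ as before and a moderate $M>\max(\|\mathbf x^*\|,\|\mathbf z^*\|)$. We take both to be obtained by repeated squaring, and put $\varepsilon=g/16$.

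Clip the ordinates of $\Gamma_j$ to $[-M,M]$, and continue the curve horizontally outside the domain of $f_j$. Its points at height $z_j^*$ do not change, so neither does the optimal set.

Now subtract $\vartheta t$ from each curve, where $\vartheta>0$. This adds $\vartheta\|\mathbf x\|_2^2/2$ to the objective. By the usual property of Tikhonov regularization, the new solution $\mathbf x(\vartheta)$ satisfies $\|\mathbf x(\vartheta)\|_2\le\|\mathbf x^*\|_2$ and tends to $\mathbf x^*$ as $\vartheta\to0$. Hence
$$\sup\{\vartheta_0\in(0,1]:\ \|\mathbf x(\vartheta)-\mathbf x^*\|\le\varepsilon\text{ for all }0<\vartheta\le\vartheta_0\}$$
is positive. It is defined with a bounded number of quantifier blocks, so by (F1) we can choose a moderate $\vartheta$ below it.

The resulting curves are regular. On formerly horizontal pieces the second derivative is zero. On the other smooth pieces, subtracting $\vartheta t$ increases $|\varphi'|$ and leaves $\varphi''$ unchanged. Clipping creates at most two new breakpoints on each curve, and these are zeros of polynomials of fixed degree, found by (F2). Evaluation works as in Theorem 6.1, with $\eta'=\vartheta\eta/2$. Theorem 5.3 gives $\mathbf x^*$ within $2\varepsilon$, and Lemma 2.1 gives the reduction.

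For hardness, choose an admissible function whose graph shares with some $\Gamma_j$ an open arc on which (1) holds, and apply Theorem 4.1. For small $\tau$, all pairs $(x_e^*,z_e^*)$ lie on the shared arc. So they also give the unique optimal solution of the present program. □

## 7 Conclusions, further research

For algebraic and logarithmic families, the exact complexity of Young programming is determined by whether some curve has a curved arc. Without one the comparison problem is in P, and with one it is equivalent to PosSLP, even on networks. The two cases differ precisely when PosSLP is not in P, which we do not decide.

The upper bound of Theorem 6.1 does not cover irrational powers, families mixing the two kinds, or logarithmic families with rational $\hat{\mathbf z}$. Theorem 4.1 still gives hardness there, but we have no separation bound to replace (F1). Algorithm 1 relies on the ellipsoid method and on Diophantine approximation, so it is a theoretical algorithm. It would be interesting to obtain the same bound with weighted least squares steps only.
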